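# Parent Positivity: Exact Conditions for Recovering Causal Normalizing Flows from Incomplete Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A Causal Normalizing Flow (CNF) can be fitted to data missing at random by maximizing the observed-data likelihood. Hoang et al. (2026) proved that this recovers the joint distribution if each variable appears with its parents in one pattern whose probability is positive almost everywhere. We replace this sufficient condition by an exact one. *Parent positivity* asks only that, given almost any value of its parents, a variable has some chance of being recorded with them. It is necessary for identification over unrestricted conditioners. It is sufficient when the variables that can block the recording of earlier variables have *rigid* transformers. The Gaussian affine transformer with scale bounded below is rigid, and sufficiency fails for every transformer that is not. Recovery is also well conditioned: for bounded Gaussian flows, the full-data error is at most a constant times the excess risk if and only if parent positivity holds uniformly. Complete-data convergence rates follow, even if no record is complete and a variable is never seen with its parents on most of its range.

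## 1 Introduction

Causal models are often fitted to records in which one measurement decides whether another is taken. An expensive exposure assay, for example, may be run only for patients whose outcome exceeds a threshold. Such data are Missing At Random (MAR) (Rubin, 1976), yet whole regions of the sample space are never seen. Causal Normalizing Flows (Javaloy et al., 2023) answer causal queries from a fitted joint density, so it matters whether that density can still be recovered.

Existing guarantees exclude these designs. Chérief-Abdellatif and Näf (2026) and Zou et al. (2026) obtain complete-data rates under general MAR, provided the probability of a complete record is bounded below. For their estimator MissCNF, Hoang et al. (2026) remove the need for complete records. Their main theorem identifies the marginal of each pattern where that pattern occurs. Joint recovery then follows under *causal-family positivity*, which requires one pattern of full support for each family. That result has no converse and no error bound.

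We determine how much positivity is needed. Our contributions are these: (1) we enlarge the identified region and prove joint recovery under parent positivity (Section 3.1); (2) we show that neither the condition on the mechanism nor the condition on the transformers can be weakened (Section 3.2); (3) we characterize when the excess risk controls the full-data error linearly, and derive finite-sample rates (Section 3.3).

## 2 Background

**Causal normalizing flows.** Let $G$ be a known directed acyclic graph on $V=[d]=\{1,\dots,d\}$, numbered in topological order. The *family* of node $i$ is $F_i=\{i\}\cup\mathrm{pa}(i)$. A CNF has density
$$p_\theta(x)=\prod_{i=1}^d k_i\big(x_i;h_i(x_{\mathrm{pa}(i)})\big),\qquad k_i(t;\eta)=p_u(\tau_i(t;\eta))\,|\partial_t\tau_i(t;\eta)|.$$
Here $p_u$ is the base density, and the conditioner $h_i$ is a Borel map into a Borel set $\Omega_i$ of Euclidean parameters. We identify the transformer $\tau_i$ with the family $\{k_i(\cdot;\eta):\eta\in\Omega_i\}$. The transformers are fixed, and $\theta$ indexes the conditioners.

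We assume that $k_i$ is jointly Borel and that each $k_i(\cdot;\eta)$ is positive almost everywhere (a.e.). All CNFs then have the same null sets as Lebesgue measure. Any such family of continuous densities arises from a transformer, namely its distribution function followed by the normal quantile function. The *Gaussian affine* transformer gives the normal densities $\phi_{\mu,\sigma}$, and we write $\phi=\phi_{0,1}$.

**Missingness.** Let $\mathcal O\subseteq V$ be the random set of observed variables. Under MAR, which we assume throughout, $P(\mathcal O=O\mid X=x)=\pi_O(x_O)$. If $X\sim p$, the observed data have density $\pi_O\,p_O$, where $p_O$ is the marginal of $p$. Causal-family positivity requires, for every $i$, some $O\supseteq F_i$ with $\pi_O>0$ a.e.

**Observed-data risk.** MissCNF targets $\mathcal L(\theta)=\mathbb E[-\log p_{\theta,\mathcal O}(X_{\mathcal O})]$. Write $H(p,q)=\|\sqrt p-\sqrt q\|_2$ and
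$$\mathcal E(p,q)=\sum_O\int\pi_O\,p_O\log\frac{p_O}{q_O},\qquad H^2_{\rm obs}(p,q)=\sum_O\int\pi_O\big(\sqrt{p_O}-\sqrt{q_O}\big)^2 .$$
These are the KL divergence and the squared Hellinger distance between the observed-data laws, so $H^2_{\rm obs}\le\mathcal E\le\mathrm{KL}(p\|q)$.

The model is *realizable* if the true density is $p^*=p_{\theta_0}$ with $\mathcal L(\theta_0)$ finite. Then $\mathcal L(\theta)-\mathcal L(\theta_0)=\mathcal E(p^*,p_\theta)$. Hence $\theta^*$ is a global minimizer exactly when
$$p_{\theta^*,O}=p^*_O\quad\text{a.e. on }\{\pi_O>0\},\text{ for every }O.\tag{1}$$
This is Theorem 1 of Hoang et al. (2026).

## 3 Results

We first extend (1) to regions that are never observed. We then show that the conditions are exact, make the recovery quantitative, and compare with earlier guarantees.

### 3.1 MAR: Identification under Parent Positivity

**Definition 1 (Parent positivity).** Let
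$$\lambda_i(x_{\mathrm{pa}(i)})=P\big(F_i\subseteq\mathcal O\mid X_{\mathrm{pa}(i)}=x_{\mathrm{pa}(i)}\big).$$
*Parent positivity* holds if $\lambda_i>0$ a.e. for every $i$.

Since all CNFs share their null sets, this property depends only on the graph and the mechanism. It is weaker than causal-family positivity in two ways. The pattern may change with the data, and the family may go unrecorded for most values of $x_i$ and of the other non-parents.

To state the theorem, we single out the variables responsible for such gaps. Fix a collection $\mathcal C$ of patterns. For $0\le j\le d$ and $U\subseteq[j]$, define up to null sets
$$S_{j,U}=\big\{x_U:\ P(\mathcal O\in\mathcal C,\ \mathcal O\cap[j]=U\mid X_U=x_U)>0\big\}.$$
For $U\subseteq[j-1]$, write $U+j=U\cup\{j\}$. Let $T_{j,U}$ be the set of $x_U$ for which the section $\{t:(x_U,t)\in S_{j,U+j}\}$ has positive measure.

**Definition 2 (Gate).** Node $j$ is a *gate* of $\mathcal C$ if, for some $U\subseteq[j-1]$, the sets $S_{j,U+j}$ and $T_{j,U}\times\mathbb R$ differ by more than a null set. When $\mathcal C$ is not specified, it contains all patterns.

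A variable can be a gate only if its value affects which earlier variables are recorded. Indeed, by MAR, $P(\mathcal O\cap[j]=U\mid X=x)$ does not depend on $x_j$ when $j\notin U$. If $P(\mathcal O\cap[j-1]=U\mid X=x)$ does not either, then neither does their difference $P(\mathcal O\cap[j]=U+j\mid X=x)$.

**Definition 3 (Rigid transformer).** A transformer $\{k(\cdot;\eta):\eta\in\Omega\}$ is *rigid* if the following hold for every $A\subseteq\mathbb R$ of positive measure.

- **(R1)** If finite measures $\nu,\nu'$ satisfy $\int k(\cdot;\eta)\,d\nu=\int k(\cdot;\eta)\,d\nu'$ a.e. on $A$, then $\nu(\Omega)=\nu'(\Omega)$.
- **(R2)** If $k(\cdot;\eta)=k(\cdot;\eta')$ a.e. on $A$, then they agree a.e. on $\mathbb R$.

> **Proposition 1.** A transformer is rigid if its densities extend holomorphically to a common complex neighbourhood of $\mathbb R$, with local bounds uniform in $\eta$. This covers affine transformers with Gaussian, logistic or Student-$t$ base, arbitrary location, and scale at least some $\sigma_0>0$. The Gaussian affine transformer with unrestricted scale is not rigid. (Proof in Appendix A.1.)

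> **Theorem 1 (Enlarged identified region).** Suppose that the model is realizable and that every gate of $\mathcal C$ has a rigid transformer. Then every global minimizer $\theta^*$ of $\mathcal L$ satisfies:
>
> (a) $p_{\theta^*,U}=p^*_U$ a.e. on $S_{j,U}$, for all $j$ and all $U\subseteq[j]$;
>
> (b) $p_{\theta^*}(\cdot\mid x_{\mathrm{pa}(i)})=p^*(\cdot\mid x_{\mathrm{pa}(i)})$ for every $i$ and a.e. $x_{\mathrm{pa}(i)}$ such that $P(\mathcal O\in\mathcal C,\ F_i\subseteq\mathcal O\mid X_{\mathrm{pa}(i)}=x_{\mathrm{pa}(i)})>0$.
>
> In particular, if all gates are rigid and parent positivity holds, then $p_{\theta^*}=p^*$ a.e. (Proof in Appendix A.1.)

Part (a) with $j=d$ is statement (1) for the patterns in $\mathcal C$. If $\pi_O>0$ a.e., then $\mathcal C=\{O\}$ has no gates, so part (b) contains recovery under causal-family positivity for all transformers. No smoothness of the conditioners is needed.

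### 3.2 Necessity of the Two Conditions

Fix a graph and its transformers. Call a mechanism *identifying* if any two CNFs with the same observed-data law have the same joint density. The conditioners range over all Borel maps.

> **Theorem 2 (Exactness).**
>
> (a) Suppose that each transformer contains at least two distributions. Then every identifying mechanism satisfies parent positivity. Hence, if all gates are rigid, a mechanism is identifying **if and only if** it satisfies parent positivity.
>
> (b) For every non-rigid transformer there are a graph, whose nodes carry either this transformer or a rigid one, and a mechanism that satisfies parent positivity but is not identifying.
>
> (c) There are a graph with $C^\infty$ transformers and a non-identifying mechanism such that $\inf_{i,x}P(F_i\subseteq\mathcal O\mid X=x)>0$.
>
> (Proof in Appendix A.2.)

Thus the rigid transformers are exactly those for which parent positivity always suffices. Part (c) shows that, without rigidity, it is not even enough to record every family with probability bounded below at every point.

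### 3.3 Stability and Finite-Sample Rates

Analytic continuation is usually ill conditioned, so Theorem 1 might seem to have little statistical content. The next theorem gives a linear error bound. For $B\ge1$, call a node *$B$-Gaussian* if its transformer is Gaussian affine with $(\mu,\sigma)\in\Omega_B:=[-B,B]\times[1/B,B]$.

> **Theorem 3 (Linear stability).** Let $J$ be a set of $r$ nodes that are $B$-Gaussian; the other nodes are arbitrary. Let $w_O$ be Borel functions of $x_{O\cap J}$ with $0\le w_O\le\pi_O$. For CNFs $p,q$ and $\delta\in(0,1]$, put
> $$\zeta=\max_i P_p\Big(\mathbb E_p\Big[\sum_{O\supseteq F_i}w_O\,\Big|\,X_{\mathrm{pa}(i)}\Big]<\delta\Big).$$
> Then
> $$H^2(p,q)\le\max\big\{C\,H^2_{\rm obs}(p,q),\ 4d^2\zeta\big\},$$
> where $\log C\le(2\log(3d)/\delta)^{c}$ and $c$ depends only on $B$ and $r$. If all nodes are $B$-Gaussian and $\zeta=0$, the bound also holds with $\mathrm{KL}(p\|q)+\mathrm{KL}(q\|p)$ on the left. (Proof in Appendix A.3.)

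If the mechanism depends only on $x_J$, we may take $w_O=\pi_O$. The conditional expectation is then $\lambda_i$, so
$$\lambda_i\ge\delta\ \text{ a.e. for all }i\quad\Longrightarrow\quad H^2(p^*,p_\theta)\le C\big(\mathcal L(\theta)-\mathcal L(\theta_0)\big).$$
The constant does not depend on the conditioner architecture. Under parent positivity alone, $\zeta\to0$ as $\delta\to0$, so every risk-minimizing sequence still converges to $p^*$.

The proof uses signed weights in place of inverse probabilities, which do not exist here. The bias of these weights is a small multiple of the error being bounded, so it can be absorbed.

> **Theorem 4 (Exact condition for linear stability).** Let $\mathcal G_B$ be the set of all CNFs on $G$ whose nodes are all $B$-Gaussian. The following are equivalent.
>
> (i) For some $\delta>0$, we have $\lambda_i\ge\delta$ a.e. for all $i$ and under every $p\in\mathcal G_B$.
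>
> (ii) For some $C$, we have $H^2\le C\,H^2_{\rm obs}$ on $\mathcal G_B\times\mathcal G_B$.
>
> (iii) For some $C$, we have $H^2\le C\,\mathcal E$ on $\mathcal G_B\times\mathcal G_B$.
>
> (Proof in Appendix A.4.)

> **Corollary 1 (Complete-data rates).** Suppose that Theorem 3 applies to $p=p^*$ with $\zeta=0$. Let $\hat\theta$ maximize the observed-data likelihood of $n$ independent records over a finite set $\Theta$ of CNFs. Then
> $$\mathbb E\,H^2(p^*,p_{\hat\theta})\le C\Big(\min_{\theta\in\Theta}\mathrm{KL}(p^*\|p_\theta)+\frac{2\log|\Theta|}{n}\Big).$$
> Suppose further that $p^*\in\mathcal G_B$, its conditioners lie in a fixed $\beta$-Hölder ball, and $G$ has maximal in-degree $s\ge1$. Then a suitable $\Theta$, not depending on $p^*$, gives $\mathbb E\,H^2(p^*,p_{\hat\theta})=O(n^{-2\beta/(2\beta+s)})$. (Proof in Appendix A.5.)

This is the optimal rate for regression on $s$ fully observed covariates (Stone, 1982).

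### 3.4 Comparison to Earlier Guarantees

**Complete-case positivity.** The rates of Chérief-Abdellatif and Näf (2026) and Zou et al. (2026) rest on the inequality $c_0H^2\le H^2_{\rm obs}$, valid when $\pi_V\ge c_0$ (Proposition 4.1 of the latter). Theorem 3 with $J=\emptyset$ contains this inequality with a worse constant, and it also allows $\pi_V\equiv0$. With $J\ne\emptyset$, every pattern probability may vanish on a set of positive measure.

**Extrapolation.** Using the form of a model to reach unobserved regions is an established idea. It underlies estimation from truncated samples (Daskalakis et al., 2018; 2021) and parametric two-phase studies with zero selection probabilities (Che et al., 2022). Cai et al. (2025) use it to characterize identifiable treatment effects without overlap. The additional difficulty here is that a gate may have missing parents. Its observed conditional law is then an infinite mixture, with a mixing measure determined by the other unknown conditioners.

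## 4 Examples

**Patterns that change with the data.** Let $X_1$ be the parent of $X_2$ and $X_3$. Record everything if $x_1>0$, and otherwise record $\{1,2\}$ or $\{1,3\}$ at random. No pattern has full support, so causal-family positivity fails. There are no gates and every $\lambda_i\ge1/2$. Theorem 1 therefore gives recovery for all transformers.

**The "family positivity violated" design.** Hoang et al. (2026, Section 4.3.1) study Chain and Fork graphs in which the mechanism depends on one cut node. The upstream pattern never occurs when that node is below its median. They describe the design as non-identifiable, which is correct for unrestricted transformers. However, parent positivity holds, and only the cut node can be a gate. The design is therefore identifying for Gaussian affine flows whose scale at that node is bounded below.

**A threshold design with complete-data rates.** In $X_1\to X_2\to X_3$, record $\{1,2\}$ with probability $\frac12\mathbf 1\{x_2>0\}$, and otherwise record $\{2,3\}$. No record is complete, and $X_1$ is never seen when $X_2\le0$. If node 2 is $B$-Gaussian, every $\lambda_i$ is at least $\frac12\int_{B^2}^\infty\phi$. Corollary 1 applies with $J=\{2\}$.

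## 5 Conclusions and Limitations

When the gates are rigid, parent positivity is the exact condition for recovering a CNF under MAR. For bounded Gaussian flows, its uniform version is the exact condition for linear stability, and it yields complete-data rates.

**Limitations.** The results assume a known graph, MAR and correctly specified transformers. The last assumption matters most at the gates, where the model extrapolates. Necessity is a worst-case statement over Borel conditioners, so a smaller class may need less. The constant $C$ is large and has not been optimized. Corollary 1 concerns the exact likelihood and does not cover Monte Carlo or optimization error.

## References

- Andrews, D. F. and Mallows, C. L. (1974). Scale mixtures of normal distributions. *JRSS B* 36.
- Barron, A. R. and Cover, T. M. (1991). Minimum complexity density estimation. *IEEE Trans. Inf. Theory* 37.
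- Cai, Y., Kalavasis, A., Mamali, K., Mehrotra, A. and Zampetakis, M. (2025). What makes treatment effects identifiable? Characterizations and estimators beyond unconfoundedness. arXiv:2506.04194.
- Che, M., Han, P. and Lawless, J. F. (2022). Improving estimation efficiency for two-phase, outcome-dependent sampling studies. arXiv:2212.09817.
- Chérief-Abdellatif, B.-E. and Näf, J. (2026). Asymptotics of nonparametric estimation under general non-monotone MAR missingness: A Bayesian approach. arXiv:2603.23449.
- Daskalakis, C., Gouleakis, T., Tzamos, C. and Zampetakis, M. (2018). Efficient statistics, in high dimensions, from truncated samples. *FOCS*.
- Daskalakis, C., Kontonis, V., Tzamos, C. and Zampetakis, M. (2021). A statistical Taylor theorem and extrapolation of truncated densities. *COLT*.
- Hoang, T.-D., Bissoto, A., Flühmann, T., Herzig, D., Nakas, C., Bally, L. and Koch, L. M. (2026). Learning causal normalizing flows from incomplete data via observed-data likelihood. arXiv:2609.37664.
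- Javaloy, A., Sánchez-Martín, P. and Valera, I. (2023). Causal normalizing flows: from theory to practice. *NeurIPS*.
- Kallenberg, O. (2002). *Foundations of Modern Probability*, 2nd ed. Springer.
- Remez, E. J. (1936). Sur une propriété des polynômes de Tchebycheff. *Comm. Inst. Sci. Kharkow* 13.
- Rubin, D. B. (1976). Inference and missing data. *Biometrika* 63.
- Ryser, H. J. (1957). Combinatorial properties of matrices of zeros and ones. *Canad. J. Math.* 9.
- Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10.
- van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.
- Zou, Y., Hu, H., Kremling, G. and Näf, J. (2026). Asymptotics of nonparametric estimation under general non-monotone MAR missingness: A nonparametric maximum likelihood approach. arXiv:2608.10113.

## Appendix A Proofs

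Throughout, $\mathbb R^\emptyset$ is a single point of measure one, and $\operatorname{sgn}0=1$.

### A.1 Rigidity and Identification

**Proof of Proposition 1.** Cauchy's estimates bound the Taylor coefficients at each real point geometrically, uniformly in $\eta$. Every mixture over a finite measure is therefore real analytic. Two such mixtures that agree on a set of positive measure agree on $\mathbb R$. Integrating gives (R1), and taking point masses gives (R2).

Each listed base density $f$ is holomorphic and bounded on some strip $|\operatorname{Im}z|<a$. Hence $\sigma^{-1}f((z-\mu)/\sigma)$ is holomorphic on $|\operatorname{Im}z|<a\sigma_0$ and bounded there, uniformly in $\mu$ and $\sigma\ge\sigma_0$.

Finally, the Laplace density is a Gaussian scale mixture (Andrews and Mallows, 1974):
$$\tfrac12e^{-|t-\mu|}=\int_0^\infty\phi_{\mu,\sqrt{2v}}(t)\,e^{-v}\,dv .$$
On $t>1$, the density with $\mu=1$ is $e$ times the density with $\mu=0$. This violates (R1). ∎

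**Proof of Theorem 1.** Write $p=p^*$ and $q=p_{\theta^*}$. We prove (a) by downward induction on $j$. The case $j=d$ follows from (1).

Assume (a) for $j$, and fix $U\subseteq[j-1]$. Splitting according to whether $j\in\mathcal O$ gives
$$S_{j-1,U}=S_{j,U}\cup T_{j,U}$$
up to null sets. It suffices to show that $p_U=q_U$ a.e. on $T_{j,U}$.

For a.e. $x_U\in T_{j,U}$, both $p_U(x_U)$ and $q_U(x_U)$ are finite and positive. By the induction hypothesis and Fubini's theorem, also
$$p_{U+j}(x_U,t)=q_{U+j}(x_U,t)\quad\text{for a.e. }t\in A,\tag{2}$$
where the section $A$ of $S_{j,U+j}$ at $x_U$ has positive measure.

If $j$ is not a gate, then $A$ has full measure for a.e. such $x_U$, and integrating (2) gives the claim. If $j$ is a gate, the factorization of $p$ gives
$$p_{U+j}(x_U,t)=\int k_j\big(t;h_j(x_{\mathrm{pa}(j)})\big)\,p_{[j-1]}(x_{[j-1]})\,dx_{[j-1]\setminus U}=\int k_j(t;\eta)\,\nu_p(d\eta).$$
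Here $\nu_p$ is the image measure under $h_j$, and its mass is $p_U(x_U)$. The same representation holds for $q$. By (2) and (R1), $p_U(x_U)=q_U(x_U)$. This proves (a).

For (b), suppose also that $\mathrm{pa}(j)\subseteq U$. Then $p_{U+j}(x_U,t)=p_U(x_U)\,p(t\mid x_{\mathrm{pa}(j)})$, and likewise for $q$. Cancelling $p_U=q_U$ in (2) shows that the two conditionals agree on $A$. They then agree on $\mathbb R$, either because $A$ has full measure or by (R2).

Let $N$ be the set of parent values at which the conditionals differ. We have shown that $\{x_U\in T_{j,U}:x_{\mathrm{pa}(j)}\in N\}$ is null. On the event $\{\mathcal O\in\mathcal C,\ \mathcal O\cap[j]=U+j\}$, we have $X_U\in T_{j,U}$ almost surely. Summing over $U\supseteq\mathrm{pa}(j)$ gives
$$P\big(\mathcal O\in\mathcal C,\ F_j\subseteq\mathcal O,\ X_{\mathrm{pa}(j)}\in N\big)=0,$$
which is (b). For the last claim, let $\mathcal C$ contain all patterns and multiply the conditionals. ∎

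### A.2 Necessity

**Proof of Theorem 2(a).** We use a continuous version of the switching construction for arrays with fixed margins (Ryser, 1957). Suppose that $N=\{\lambda_i=0\}$ has positive measure. Then $\pi_O=0$ a.e. on $\{x_{\mathrm{pa}(i)}\in N\}$ for every $O\supseteq F_i$.

Give every node $j\ne i$ a constant conditioner, and call its density $g_j$. Let $s=|\mathrm{pa}(i)|$, and first suppose $s\ge1$. Transform each parent by its distribution function, so that the parents are uniform on $(0,1)^s$.

By Lebesgue's density theorem, some cube $Q$ of side $2a$ satisfies $|Q\setminus N|<a^s$. Divide it into the cubes $Q_0+ae$, $e\in\{0,1\}^s$. The set
$$E=\{v\in Q_0:\ v+ae\in N\text{ for all }e\}$$
has measure at least $a^s-|Q\setminus N|>0$. Let $E_+$ and $E_-$ be the unions of the sets $E+ae$ over $e$ with even and odd coordinate sum, respectively. Then $\mathbf 1_{E_+}-\mathbf 1_{E_-}$ is supported on $N$ and integrates to zero in each coordinate. If $s=0$, take $E_+=\mathbb R^\emptyset$ and $E_-=\emptyset$.

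Choose $\eta_0,\eta_1\in\Omega_i$ with different distributions. Let $p^\pm$ use $h_i=\eta_1$ on $E_\pm$ and $h_i=\eta_0$ elsewhere. Then
$$p^+-p^-=(\mathbf 1_{E_+}-\mathbf 1_{E_-})\big(k_i(x_i;\eta_1)-k_i(x_i;\eta_0)\big)\prod_{j\ne i}g_j(x_j).$$
This is nonzero on a set of positive measure. It vanishes once any coordinate in $F_i$ is integrated out. For $O\supseteq F_i$, its marginal is supported where $\pi_O=0$. The observed-data laws therefore coincide.

The converse follows from the proof of Theorem 1, which uses only (1). ∎

**Proof of Theorem 2(b).** *Failure of (R2).* Let $\eta,\eta',A$ witness the failure. Take $X_1\to X_2$ with $X_1\sim\phi$. Let $p$ use $\eta$ when $x_1>0$ and $\eta'$ otherwise, and let $q$ do the reverse. Always record $X_2$, and record $X_1$ exactly when $X_2\in A$.

Parent positivity holds. The marginals of $X_2$ agree, and the joint densities agree on $\{x_2\in A\}$, but $p\ne q$.

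*A common construction.* Fix $\rho\in(0,1/2)$ and let $X_0\sim\phi$. Given $X_0$, let $X_1,\dots,X_m$ be independent with density
$$\phi(t)\big(1+\rho\operatorname{sgn}(X_0)\sin t\big).$$
The family $\phi(t)(1+\eta\sin t)$, $|\eta|\le1/2$, is rigid by Proposition 1.

For $l\in[m]$, put $\varsigma_l=\operatorname{sgn}\sum_{j\in[m]\setminus\{l\}}\sin X_j$. By symmetry and conditional independence, $\mathbb E[\varsigma_l\mid X_0,X_l]=\gamma\operatorname{sgn}X_0$ for a constant $\gamma$. By the law of large numbers, we can fix $m$ so that $\gamma\ge1/2$. Define
$$\omega_l(x_{[m]})=1-(\rho/\gamma)\,\varsigma_l\sin x_l .$$
Then $|\omega_l-1|\le2\rho$ and $\mathbb E[\omega_l\mid X_0,X_l]=1-\rho\operatorname{sgn}(X_0)\sin X_l$. Consequently
$$\int\omega_l\,p(x_0,x_{[m]})\,dx_{[m]\setminus\{l\}}=\phi(x_0)\,\phi(x_l)\,(1-\rho^2\sin^2x_l),\tag{3}$$
which is even in $x_0$.

Below we add nodes that are not children of $X_0$, and we let $q$ be $p$ with $x_0$ replaced by $-x_0$. Then $q$ is a CNF different from $p$. The two agree on every marginal that omits $X_0$.

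*Failure of (R1).* Both witnessing measures are nonzero, because nonzero mixtures are positive a.e. Normalizing them gives probability measures $\nu_0,\nu_1$ whose mixtures satisfy $g_1=cg_0$ a.e. on $A$, with $c>1$. Take $\rho=(c-1)/(2c+2)$. Then
$$1+a_l(c-1)=\tfrac{c+1}{2}\,\omega_l$$
defines a function $a_l(x_{[m]})\in[0,1]$.

For each $l$, add a standard normal root $E_l$. Add also a node $Y_l$ with the given transformer and parents $X_1,\dots,X_m,E_l$. Any probability kernel into a Borel space can be represented as a measurable function of its argument and an independent uniform variable (Kallenberg, 2002, Lemma 3.22). We can therefore choose the conditioner of $Y_l$ so that, given $X_{[m]}$, its output has law $a_l\nu_1+(1-a_l)\nu_0$. On $A$, the density of $Y_l$ given $(X_0,X_{[m]})$ is then $\frac{c+1}{2}\,\omega_l\,g_0$.

The mechanism draws $l$ uniformly from $\{0,\dots,m\}$. If $l=0$, it records everything except $X_0$. Otherwise it records $Y_l$, and also $(X_0,X_l)$ when $Y_l\in A$. This mechanism is MAR and satisfies parent positivity.

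By (3), the density of $(X_0,X_l,Y_l)$ is even in $x_0$ on $\{y_l\in A\}$. All other patterns omit $X_0$. Hence $p$ and $q$ have the same observed-data law. ∎

**Proof of Theorem 2(c).** Use the common construction with $\rho=1/8$. Let $v(y)\propto\exp(-y^2-y^{-2})$ be a density, with $v(0)=0$. Given $(X_0,X_{[m]})$, draw independent triples $(Y_{l1},Y_{l2},Y_{l3})$, $l\in[m]$, with density
$$v(y_1)v(y_2)v(y_3)\big[1+(\omega_l-1)(e_1e_2+e_1e_3+e_2e_3)\big],\qquad e_a=\operatorname{sgn}y_a .$$
The parents of $Y_{la}$ are $X_1,\dots,X_m$ and the earlier members of its triple. The successive conditionals have the form $v(y)(1+\eta\operatorname{sgn}y)$, with
$$\eta=0,\qquad \eta=(\omega_l-1)e_1,\qquad \eta=\frac{(\omega_l-1)(e_1+e_2)}{1+(\omega_l-1)e_1e_2}.$$
In each case $|\eta|\le2/3$, so these densities are $C^\infty$ and positive a.e.

The mechanism chooses uniformly among $3m+1$ options. One option records everything except $X_0$. Each of the others records a pair $(Y_{la},Y_{la'})$, and also $(X_0,X_l)$ when the two signs agree. This is MAR. Two of any three signs agree, so every family is recorded with probability at least $1/(3m+1)$ at every point.

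Where the signs agree, the conditional density of the pair is $v(y_a)v(y_{a'})\,\omega_l$. By (3), $p$ and $q$ have the same observed-data law. ∎

### A.3 Linear Stability

Let $\mathcal K$ consist of the functions $\phi_\eta$ and $(\phi_\eta-\phi_{\eta'})/H(\phi_\eta,\phi_{\eta'})$, for distinct $\eta,\eta'\in\Omega_B$. We have
$$1-\tfrac12H^2(\phi_\eta,\phi_{\eta'})=\Big(\frac{2\sigma\sigma'}{\sigma^2+\sigma'^2}\Big)^{1/2}\exp\Big(-\frac{(\mu-\mu')^2}{4(\sigma^2+\sigma'^2)}\Big)\le e^{-|\eta-\eta'|^2/(8B^2)}.$$
Thus $|\eta-\eta'|$ is at most a constant times $H=H(\phi_\eta,\phi_{\eta'})$ on the compact convex set $\Omega_B$. Taylor's theorem in $\eta$ then gives $b=b(B)\ge2$ with the following properties. Every $K\in\mathcal K$ is entire, with
$$|K(z)|\le be^{b|z|^2}\ \ (z\in\mathbb C),\qquad |K(t)|\le be^{-t^2/b}\ \ (t\in\mathbb R),\tag{4}$$
and
$$\big|\log(\phi_\eta/\phi_{\eta'})(t)\big|+H^2\le b(1+t^2)H,\qquad \mathrm{KL}(\phi_\eta\|\phi_{\eta'})\le bH^2.\tag{5}$$

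The next lemma moves a test function onto an observed set. Its combination of Taylor approximation and polynomial anti-concentration is in the spirit of Daskalakis et al. (2021).

> **Lemma 1 (Signed weights).** For $\alpha,\xi\in(0,1)$ there is $M(\alpha,\xi)\ge1$, with $\log M\le(2\log(e/\xi)/\alpha)^{c(B)}$, such that the following holds. If $\int_A\phi_\eta>\alpha$ for some $\eta\in\Omega_B$, there is a linear operator $W_A$ such that, whenever $|g(t)|\le1+t^2$,
> $$W_Ag=0\text{ off }A,\qquad |W_Ag|\le M,\qquad \sup_{K\in\mathcal K}\Big|\int(W_Ag-g)K\Big|\le\xi .$$
> If $A$ and $g$ depend measurably on further variables, so does $W_Ag$.

**Proof.** Choose $R\ge1$ of order $\sqrt{\log(e/(\alpha\xi))}$ such that
$$\int_{|t|>R}(1+t^2)\,be^{-t^2/b}\,dt\le\min(\alpha,\xi)/2 .$$
Put $I=[-R,R]$ and $A'=A\cap I$. By (4), $|A'|\ge a:=\alpha/(2b)$.

For an integer $N$, let $P$ be the unique polynomial of degree at most $N$ with
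$$\int_{A'}PQ=\int_IgQ\quad\text{for all polynomials }Q\text{ of degree at most }N.\tag{6}$$
Set $W_Ag=\mathbf 1_{A'}P$. The Gram matrix of (6) is invertible, so linearity and measurability follow from Cramer's rule and Fubini's theorem.

The inequality of Remez (1936) gives $\sup_I|P|\le(4|I|/|E|)^N\sup_E|P|$ for every $E\subseteq I$ of positive measure. By Markov's inequality, $P^2\le(2/a)\int_{A'}P^2$ on a subset of $A'$ of measure at least $a/2$. With $L=16R/a$, taking $Q=P$ in (6) gives
$$\sup_IP^2\le L^{2N}\frac2a\int_IgP\le L^{2N}\frac{8R^3}{a}\sup_I|P| .$$
Hence $|W_Ag|\le M:=8R^3L^{2N}/a$.

Let $Q$ be the Taylor polynomial of $K$ of degree $N$ at $0$. Cauchy's estimates at radius $\varrho=2RL^2$ give $\sup_I|K-Q|\le be^{b\varrho^2}(2L^2)^{-N}$. By (6),
$$\Big|\int_I(W_Ag-g)K\Big|=\Big|\int_I(W_Ag-g)(K-Q)\Big|\le(2RM+4R^3)\frac{be^{b\varrho^2}}{(2L^2)^N}\le\frac{20R^4be^{b\varrho^2}}{a\,2^{N}} .$$
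Take the least $N$ that makes this at most $\xi/2$. The integral outside $I$ is at most $\xi/2$ by the choice of $R$. Both $N$ and $\log M$ are bounded by polynomials in $1/\alpha$ and $\log(e/\xi)$. ∎

**Proof of Theorem 3.** In this proof, $k_j$ and $k'_j$ denote the conditionals of node $j$ under $p$ and $q$, and $\|\cdot\|_p$ is the norm of $L^2(p)$. Put
$$\epsilon_j(x_{\mathrm{pa}(j)})=H(k_j,k'_j)\le\sqrt2,\qquad D=\max_j\|\epsilon_j\|_p,\qquad \Lambda(f)=\mathbb E_pf-\mathbb E_qf .$$
The hybrid densities $\prod_{l\le j}k_l\prod_{l>j}k'_l$ with indices $j-1$ and $j$ are at Hellinger distance $\|\epsilon_j\|_p$. The triangle inequality therefore gives
$$H(p,q)\le dD,\qquad \|\epsilon_j\|_q\le\|\epsilon_j\|_p+\sqrt2\,H(p,q)\le3dD.\tag{7}$$
By Cauchy–Schwarz,
$$|\Lambda(f)|\le H(p,q)\,\big(\|f\|_p+\|f\|_q\big).\tag{8}$$
If $D^2\le4\zeta$, the theorem follows from (7). Assume $D^2>4\zeta$, and fix $i$ with $\|\epsilon_i\|_p=D$.

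*Step 1: reduction to one weight.* By the definition of $\zeta$,
$$\mathbb E_p\Big[\epsilon_i^2\sum_{O\supseteq F_i}w_O\Big]\ge\delta(D^2-2\zeta)\ge\delta D^2/2 .$$
Put $\kappa=2^{-r-1}\delta$. For some $U\subseteq J$, the function
$$w(x_U)=\sum_{O\supseteq F_i,\ O\cap J=U}w_O(x_U)\in[0,1]$$
satisfies $\mathbb E_p[\epsilon_i^2w]\ge\kappa D^2$. In particular, $i\in U$ if $i\in J$.

Every pattern in this sum contains $Y:=F_i\cup U$. The reverse triangle inequality in $L^2(dx_{O\setminus Y})$ gives
$$\int w\,\big(\sqrt{p_Y}-\sqrt{q_Y}\big)^2\,dx_Y\le H^2_{\rm obs}(p,q).\tag{9}$$

*Step 2: sets with large sections.* Let $j_1<\dots<j_m$ be the elements of $U$ that are at least $i$; possibly $m=0$. Put $U_0=U\cap[i-1]$, $U_l=U_{l-1}+j_l$ and $\alpha=\kappa/(2r+2)$.

Let $A_m=\{x_U:w\ge\alpha\}$. Going downward, let $A_{l-1}$ be the set of $x_{U_{l-1}}$ at which the section of $A_l$ has mass greater than $\alpha$ under some $\phi_\eta$, $\eta\in\Omega_B$. This set is Borel, since a countable dense set of $\eta$ suffices.

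We have $w\le\alpha+\mathbf 1_{A_m}$. Since $j_l$ is $B$-Gaussian, we also have $\mathbb E_p[\mathbf 1_{A_l}\mid X_{[j_l-1]}]\le\alpha+\mathbf 1_{A_{l-1}}$. Thus $\mathbb E_p[w\mid X_{[i-1]}]\le(m+1)\alpha+\mathbf 1_{A_0}$, and
$$\mathbb E_p[\epsilon_i^2\,\mathbf 1_{A_0}]\ge\kappa D^2/2.\tag{10}$$

*Step 3: a full-data test function.* Define
$$\Delta=\int\frac{(k_i-k'_i)^2}{k_i+k'_i}\,dx_i,\qquad \Psi(x_{F_i})=\frac{k_i-k'_i}{k_i+k'_i}+\frac\Delta2 ,$$
with $0/0=0$. Then $\epsilon_i^2\le\Delta\le\min(2\epsilon_i^2,2)$. Direct integration over $x_i$ gives
$$\int\Psi k'_i=0,\qquad\int\Psi k_i=\Delta,\qquad\int\Psi^2(k_i+k'_i)=\Delta+\Delta^2/2\le4\epsilon_i^2 .$$
By (10), the function $f_0=\mathbf 1_{A_0}\Psi$ satisfies $\Lambda(f_0)\ge\kappa D^2/2$.

Let $\Gamma=|\Psi|$ if $i\notin J$, and $\Gamma=b\epsilon_i$ if $i\in J$. In the second case $j_1=i$. There $|\Psi|\le(1+x_i^2)\Gamma$, by (5) and the inequality $|u-v|/(u+v)\le|\log(u/v)|$.

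In both cases, if $m\ge1$, then $\Gamma$ depends only on coordinates before $j_1$, and $|f_0|\le(1+x_{j_1}^2)\Gamma$. If $m=0$, then $i\notin J$ and $|f_0|\le\Gamma$. By (7),
$$\|\Gamma\|_p+\|\Gamma\|_q\le4bdD.\tag{11}$$

*Step 4: moving the test function to the observed region.* Set $M_0=1$, and for $1\le l\le r$ set
$$\xi_l=\frac{\kappa}{32\,bd^2(r+1)M_{l-1}},\qquad M_l=M_{l-1}\,M(\alpha,\xi_l).$$
For $l=1,\dots,m$, define $f_l$ as follows. If $x_{U_{l-1}}\notin A_{l-1}$, put $f_l=0$; the function $f_{l-1}$ also vanishes there. Otherwise regard $f_{l-1}$ as a function of $x_{j_l}$, possibly constant, and apply the operator $W_A$ of Lemma 1. Here $A$ is the section of $A_l$, and the accuracy is $\xi_l$.

By induction and linearity, $f_l$ depends only on $x_{F_i\cup U_l}$, vanishes off $A_l$, and satisfies $|f_l|\le M_l\Gamma$.

Write $j=j_l$. Since $F_i\cup U_l\subseteq[j]$, the quantities
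$$u=\int(f_l-f_{l-1})\,k'_j\,dx_j,\qquad v=\int(f_l-f_{l-1})(k_j-k'_j)\,dx_j$$
are functions of $x_{[j-1]}$, and $\Lambda(f_l-f_{l-1})=\Lambda(u)+\mathbb E_pv$. Applied to the two types of element of $\mathcal K$, Lemma 1 gives
$$|u|\le\xi_lM_{l-1}\Gamma,\qquad|v|\le\xi_lM_{l-1}\Gamma\,\epsilon_j .$$
By (7), (8), (11) and Cauchy–Schwarz,
$$|\Lambda(f_l-f_{l-1})|\le\xi_lM_{l-1}\,(dD+D)\,4bdD\le\frac{\kappa D^2}{4(r+1)} .$$
Summing over $l$ gives $\Lambda(f_m)\ge\kappa D^2/4$.

*Step 5: conclusion.* The function $f_m$ depends only on $x_Y$ and is supported on $\{w\ge\alpha\}$. Cauchy–Schwarz, (9) and (11) give
$$\frac{\kappa D^2}{4}\le\Lambda(f_m)\le\alpha^{-1/2}H_{\rm obs}\,\big(\|f_m\|_p+\|f_m\|_q\big)\le4bdM_r\,\alpha^{-1/2}H_{\rm obs}\,D .$$
Hence
$$D\le C_1H_{\rm obs},\qquad C_1=16\,bdM_r\,\kappa^{-1}\alpha^{-1/2},$$
and $H^2(p,q)\le d^2C_1^2H^2_{\rm obs}$ by (7).

If $\zeta=0$, the bound on $D$ holds in all cases, since otherwise $D=0$. If also every node is $B$-Gaussian, then the chain rule, (5) and (7) give
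$$\mathrm{KL}(p\|q)+\mathrm{KL}(q\|p)\le b\sum_j\big(\|\epsilon_j\|_p^2+\|\epsilon_j\|_q^2\big)\le10bd^3D^2 .$$
So $C=10bd^3C_1^2$ serves for both claims.

Finally, put $t=2\log(3d)/\delta\ge2$. The numbers $1/\alpha$, $1/\kappa$ and $\log d$ are bounded by powers of $t$. If $\log M_{l-1}$ is bounded by a power of $t$, then so is $\log(e/\xi_l)$, and by Lemma 1 so is $\log M_l$. All exponents depend only on $B$ and $r$. After $r$ steps we obtain the stated bound on $\log C$. ∎

### A.4 Necessity of Uniform Parent Positivity

**Proof of Theorem 4.** Theorem 3 with $J=V$ and $w_O=\pi_O$ shows that (i) implies (ii). Since $H^2_{\rm obs}\le\mathcal E$, (ii) implies (iii).

Assume (iii). Let $p\in\mathcal G_B$, $i$ and $\delta>0$ be such that $N=\{\lambda_i<\delta\}$ has probability $a>0$ under $p$. We bound $\delta$ from below in terms of $C$, $B$ and $d$.

Put $\chi_\ell=\prod_{j\in\mathrm{pa}(i)}\operatorname{sgn}\sin(\ell x_j)$. Define $p^\pm\in\mathcal G_B$ as follows. Nodes before $i$ keep their conditionals from $p$. Node $i$ is normal with mean $\pm\mathbf 1_N\chi_\ell$ and variance one. Later nodes are independent standard normal. Then
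$$H^2(p^+,p^-)=c_0a,\qquad c_0=2(1-e^{-1/2}).$$
Moreover $p^+-p^-=\chi_\ell\,u$, where
$$u(x)=\mathbf 1_N\,p_{[i-1]}(x_{[i-1]})\,\big(\phi(x_i-1)-\phi(x_i+1)\big)\prod_{j>i}\phi(x_j)$$
does not depend on $\ell$.

If $i\notin O$, then $p^+_O=p^-_O$. If $i\in O$, the bound $|\log(p^+/p^-)|\le2|x_i|$ passes to the marginals. Bounding $\mathcal E(p^+,p^-)$ by $\mathcal E(p^+,p^-)+\mathcal E(p^-,p^+)$ gives
$$\mathcal E(p^+,p^-)\le\sum_{O\ni i}\int2|x_i|\,\pi_O\,|p^+_O-p^-_O|\,dx_O .$$

Suppose that $O$ omits a parent $j$ of $i$. Its term is at most
$$\int2|x_i|\,\Big|\int\operatorname{sgn}\sin(\ell x_j)\,u\,dx_j\Big|\,dx_{V\setminus\{j\}} .$$
The inner integral tends to zero a.e. as $\ell\to\infty$, by the Riemann–Lebesgue lemma for bounded periodic functions of mean zero. By dominated convergence, the term tends to zero.

The remaining terms sum to at most $\int2|x_i|\,|u|\sum_{O\supseteq F_i}\pi_O\,dx$. The $B$-Gaussian densities are uniformly bounded below on $[-R,R]$. On the set $\{\max_{j\ge i}|x_j|\le R\}$ we therefore have $2|x_i||u|\le K_R\mathbf 1_N\,p$, and this set contributes at most $K_R\delta a$. Its complement contributes at most $e_Ra$, where $e_R\to0$ as $R\to\infty$. Both $K_R$ and $e_R$ depend only on $R$, $B$ and $d$.

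Letting $\ell\to\infty$ in (iii) gives $c_0\le C(K_R\delta+e_R)$. Choose $R$ with $Ce_R\le c_0/2$. Then $\delta\ge c_0/(2CK_R)$, so (i) holds with any smaller positive constant. ∎

### A.5 Finite-Sample Rates

**Proof of Corollary 1.** We use the affinity argument going back to Barron and Cover (1991). Let
$$a(\theta)=-\log\big(1-\tfrac12H^2_{\rm obs}(p^*,p_\theta)\big)\ge\tfrac12H^2_{\rm obs}(p^*,p_\theta),$$
and let $\ell_n(\theta)$ be the observed-data log-likelihood ratio of $p_\theta$ to $p^*$. For each $\theta$, the variable $\exp(na(\theta)+\ell_n(\theta)/2)$ has mean one. Summing over $\Theta$ and applying Jensen's inequality gives
$$\mathbb E\big[na(\hat\theta)+\ell_n(\hat\theta)/2\big]\le\log|\Theta| .$$
For fixed $\theta\in\Theta$, we have $\ell_n(\hat\theta)\ge\ell_n(\theta)$ and $\mathbb E\,\ell_n(\theta)=-n\,\mathcal E(p^*,p_\theta)$. Hence
$$\mathbb E\,H^2_{\rm obs}(p^*,p_{\hat\theta})\le\mathrm{KL}(p^*\|p_\theta)+\frac{2\log|\Theta|}{n} .$$
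Theorem 3 gives the first claim.

For the second, a $\beta$-Hölder ball on a unit cube of dimension $s'\ge1$ has sup-norm metric entropy at most a constant times $\varepsilon^{-s'/\beta}$, for all $\varepsilon>0$ (van der Vaart and Wellner, 1996, Theorem 2.7.1).

For a node with $s'\ge1$ parents, cover the admissible conditioners on each cube $z+[0,1)^{s'}$, $z\in\mathbb Z^{s'}$, to accuracy $\varepsilon(1+|z|)^{2\beta}$. Use $\Omega_B$-valued centres, and combine them into piecewise conditioners. Since $\sum_z(1+|z|)^{-2s'}<\infty$, the resulting set has log-cardinality $O(\varepsilon^{-s'/\beta})$. For roots, use an $\varepsilon$-grid of $\Omega_B$.

This gives $\log|\Theta|=O(\varepsilon^{-s/\beta})$. Each moment of $X$ is bounded uniformly over $\mathcal G_B$, and $\mathrm{KL}(\phi_\eta\|\phi_{\eta'})=O(|\eta-\eta'|^2)$ on $\Omega_B$. By the chain rule, $\min_\theta\mathrm{KL}(p^*\|p_\theta)=O(\varepsilon^2)$. Taking $\varepsilon=n^{-\beta/(2\beta+s)}$ completes the proof. ∎
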